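# Contextual Multi-armed Bandits under Non-identical Feature Uncertainty: Minimax Regret with Adversarial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun, Nam, Mo and Shin (2017) proved a $\tilde O(K\sqrt d\,T^{7/8})$ regret bound for linear contextual bandits with $T$ rounds, $K$ actions and $d$-dimensional features, when one noise vector corrupts the features of all actions. We remove the requirement that the noise be identical. Besides a common noise vector, each action may carry its own Gaussian noise with known covariance $\Sigma$, where $\operatorname{tr}\Sigma\le1$. The true features may be chosen by an adaptive adversary. Regret is measured relative to linear hypotheses applied to the noisy features, which gives the usual regret when $\Sigma=0$.

For every such $\Sigma$ and $T\ge d^2$, we show that the minimax relative regret is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithmic factors. This is the rate for noiseless features. The upper bound is obtained by minimax duality. We also give an explicit, though inefficient, algorithm with relative regret $\tilde O(d\sqrt T)$ with high probability. Finally, we show that finitely supported non-identical noise can force linear relative regret.

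## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly picks one of $K$ actions and sees only the reward of its choice. In the contextual version with linear payoffs, action $i$ comes with a feature vector $z_i(t)\in\mathbb R^d$ at round $t$. Its mean reward is $z_i(t)^\top\theta^\star$ for an unknown $\theta^\star$ (Auer, 2002).

Features are often measured or predicted with error. Yun et al. (2017) therefore considered a learner that sees only noisy copies of them. Their main theorem allows arbitrary true features, but requires all actions to share the same noise vector. When each action has its own noise, even a learner that knows $\theta^\star$ can have linear regret. For that case they proposed to compete with the best linear hypothesis, and they proved a bound for i.i.d. Gaussian true features.

This paper treats arbitrary true features and non-identical noise together. Two obstacles arise.

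- **O1.** The selected action depends on the noise, so the noise on the selected feature vector is no longer centered.
- **O2.** Given the observed features, the mean rewards need not be linear in them. This obstructs the usual ways of avoiding a polynomial dependence on $K$.

**Contribution.** We determine the minimax relative regret up to logarithmic factors, for every Gaussian noise covariance of trace at most one.

- Theorem 1 gives a policy with relative regret $\tilde O(\min\{K,d\}^{1/4}\sqrt{dT})$. It needs no distributional, margin or eigenvalue assumption on the true features.
- Theorem 2 gives a matching lower bound for each fixed covariance.
- Proposition 3 shows that the assumptions of Yun et al. on identical noise, finite support and known covariance, do not suffice for non-identical noise.
- Theorem 4 gives an explicit algorithm, *NLinHedge*, with relative regret $\tilde O(d\sqrt T)$ with high probability.

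These results concern regret only. The policy of Theorem 1 is non-constructive, and *NLinHedge* takes time exponential in $d$.

**Related works.** Identical noise adds an action-independent term to the reward, so it is a case of the semiparametric bandit. The $\tilde O(d\sqrt T)$ bound of Krishnamurthy et al. (2018) thus already improves the exponent $7/8$. Kim, Kim & Oh (2025) obtain $\tilde O(\sqrt{dT\log K})$ for a fixed action set. Neither result allows action-specific noise.

For noiseless adaptive features, Jin (2026) proved that the minimax regret is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithms. Our lower bound adapts his construction. Our upper bound follows his idea of balancing confidence widths against the complexity of a coarse description of $\theta^\star$.

With non-identical noise, Kim et al. (2023) obtain $\sqrt T$-type regret for Gaussian true features. Kirschner & Krause (2019) assume that the learner is told the distribution of the hidden context. Guo et al. (2024) allow non-random contexts and obtain $\tilde O(dT^{2/3})$, under an eigenvalue condition and assuming that the noise never changes the best action. The best earlier approach that we know for our model is *EXP4* (Auer et al., 2002) on a net of hypotheses, an option mentioned by Yun et al. It gives $\tilde O(\sqrt{dKT})$, which Theorem 1 improves by the factor $\sqrt K/\min\{K,d\}^{1/4}$.

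Our proof uses the information-theoretic analysis of posterior sampling (Russo & Van Roy, 2016; Dong & Van Roy, 2018) and its combination with minimax duality (Bubeck et al., 2015; Lattimore & Szepesvári, 2019). It also bounds the difference between the scores of two Gaussian mixtures by their Hellinger distance. Such bounds on the whole line are due to Jiang & Zhang (2009), and Chen & Wu (2026) sharpened them by polynomial approximation. We need a version localized to a half-line.

## 2 Preliminaries

Let $d\ge1$ and $K,T\ge2$. An environment has a hidden vector $\theta^\star$ with $\|\theta^\star\|\le1$. Round $t$ proceeds as follows.

1. The environment chooses true features $z_1(t),\dots,z_K(t)$ and a common noise $\varepsilon(t)$, all in the unit ball. It may randomize, and it may use $\theta^\star$ and everything from earlier rounds except the learner's private coins.
2. The learner observes $x_i(t)=z_i(t)+\varepsilon(t)+\xi_i(t)$ for all $i$. The $\xi_i(t)$ are fresh independent $\mathcal N(0,\Sigma)$ vectors.
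3. The learner selects $a(t)$ and observes $y(t)=\mu_{a(t)}(t)+\eta(t)$, where $\mu_i(t)=z_i(t)^\top\theta^\star$. Given everything before it, $\eta(t)$ is centered and $1$-sub-Gaussian.

The matrix $\Sigma$ is known, may be singular, and satisfies $\operatorname{tr}\Sigma\le1$. Larger bounds on the noises are handled by rescaling features and rewards. The case $\Sigma=0$ contains the model of Theorem 1 of Yun et al.

A linear hypothesis $w$ plays $a_w(x)=\arg\max_i w^\top x_i$, with ties broken by the smallest index. Let $\bar\mu_t(w)$ be the expectation of $\mu_{a_w(x(t))}(t)$ over $\xi_1(t),\dots,\xi_K(t)$, with the true features held fixed. Define
$$R(T)=\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{a(t)}(t)\Big),\qquad R_w(T)=\sum_{t=1}^T\Big(\max_i\mu_i(t)-\bar\mu_t(w)\Big).$$
The *relative regret* is $R(T)-R_w(T)$. For a parameter $\kappa\in(0,1]$, we compete with
$$\mathcal W=\{\theta^\star\}\cup\{w:\|w\|\le1,\ w^\top\Sigma w\ge\kappa^2\}.$$
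If $\Sigma=0$, then $R_{\theta^\star}(T)=0$, so our bounds apply to $R(T)$ itself. If $\Sigma\succeq\kappa^2I$, then $\mathcal W$ contains every unit vector, so we compete with every nonzero linear hypothesis.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\varphi$ for the standard normal density. Put $u_i(t)=z_i(t)+\varepsilon(t)$, so $\|u_i(t)\|\le2$. Set
$$r=\min\{K,d\},\qquad L=\log(dKT/\kappa),\qquad n=\lceil4L\rceil,\qquad\gamma=e^{-4L}.$$
Let $\mathcal C$ be a $\gamma$-net of the unit ball, contained in the ball, with $\log|\mathcal C|\le5dL$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $L$. We drop the round index when it is clear.

## 3 Non-identical Feature Uncertainty

### 3.1 Issues of *NLinRel* under Non-identical Noise

The algorithm *NLinRel* of Yun et al. estimates $z_{a(t)}z_{a(t)}^\top$ by subtracting the noise covariance from $x_{a(t)}x_{a(t)}^\top$. This works because its decisions depend only on feature differences, from which identical noise cancels.

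Action-specific noise does not cancel. For instance, if $K=2$, $z_1=z_2$ and $\|w\|_\Sigma>0$, then
$$\mathbb E\,\xi_{a_w(x)}=\frac{\Sigma w}{\sqrt\pi\,\|w\|_\Sigma}.$$
In general this bias depends on the hidden features, which can change at every round. Moreover, the error $\xi_i^\top\theta^\star$ differs across actions, so centering the features does not remove it.

### 3.2 Upper Bound

**Theorem 1** *For all $d,K,T,\Sigma,\kappa$ there is a policy such that, for every environment and every $w\in\mathcal W$,*
$$\mathbb E\big[R(T)-R_w(T)\big]\le CL^4\min\{K,d\}^{1/4}\sqrt{dT}.$$

Appendix B contains the proof.

**Proof strategy for Theorem 1.** By duality we may assume that the environment and $w$ are drawn from a known prior. The learner samples a hypothesis from the posterior before seeing the current features, and then follows it.

We compare the problem with a noiseless one whose features are the posterior means of the $u_i$. By Tweedie's formula, the error of this comparison is controlled by the difference between the scores of two Gaussian mixtures. When one feature vector moves along a line, a linear hypothesis selects it on a half-line. Our half-line inequality therefore bounds the error at the selected action by the information that the features reveal. The regions in which different actions are selected are disjoint, so no factor $K$ is lost.

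We apply this comparison twice: to a fine discretization of $\theta^\star$, and to a blurred copy of it. Optimizing the amount of blur gives the exponent $1/4$.

### 3.3 Lower Bounds

**Theorem 2** *Fix any $\Sigma$ with $\operatorname{tr}\Sigma\le1$, and let $T\ge d^2$. For every policy there is an environment with*
$$\mathbb E\big[R(T)-R_{\theta^\star}(T)\big]\ge\frac{c}{\sqrt{\log K}}\min\{K,d\}^{1/4}\sqrt{dT}.$$
*The factor $1/\sqrt{\log K}$ can be dropped when $\min\{K,d\}\ge C\log^2K$.*

This is not immediate from the noiseless lower bound, because noise also weakens the benchmark. The proof in Appendix C uses the construction of Jin (2026) and shows that the benchmark loses little on it.

The next result, proved in Appendix D, shows that some regularity of the action-specific noise is necessary.

**Proposition 3** *Let $K=2$ and $d=3$, and replace the Gaussian law of $\xi_i(t)$ by the uniform law on $\{\pm e_1/4\}$. For every policy there are $\theta^\star$ and a fixed feature sequence with $R_{\theta^\star}(T)=0$ and $\mathbb E R(T)\ge3T/128$.*

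## 4 An Explicit Algorithm

*NLinHedge* has two components, one for each obstacle.

**Correcting the selection bias.** Let $\mathrm{Le}_j$ be the Legendre polynomials. Define
$$\Lambda(h)=\sum_{j=0}^{n-1}(2j+1)(-1)^j\,\mathrm{Le}_j(2h-1)\quad\text{for }0\le h\le1,$$
and $\Lambda(h)=0$ otherwise. Then $|\Lambda|\le n^2$, and $\int_0^1\Lambda P=P(0)$ for every polynomial $P$ of degree less than $n$. Let $\mathrm{gap}_w(x)$ be the difference between the two largest scores $w^\top x_i$, and set
$$\hat v_t(w)=x_{a_w(x(t))}(t)-\Lambda\!\left(\frac{\mathrm{gap}_w(x(t))}{\|w\|_\Sigma}\right)\frac{\Sigma w}{\|w\|_\Sigma}.$$
The second term is omitted if $\|w\|_\Sigma=0$. The vector $\hat v_t(w)$ is an almost unbiased estimate of the mean of $u_{a_w(x)}$.

**Estimating the reward of a hypothesis.** The algorithm keeps a distribution $p_t$ with full support on pairs $(\theta,w)\in\mathcal C^2$. Let $m_t$ and $M_t$ be the mean and covariance of $\theta$ under $p_t$. The matrix $M_t$ is invertible because $\mathcal C$ lies in no hyperplane. Put
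$$k_t(\theta,\theta')=1+(\theta-m_t)^\top M_t^{-1}(\theta'-m_t).$$
After sampling $(\theta_t,w_t)$ and following $w_t$, the algorithm computes
$$\hat\mu_t(\theta,w)=\theta^\top\hat v_t(w)+k_t(\theta,\theta_t)\big(y(t)-\theta^\top\hat v_t(w_t)\big).\tag{1}$$
This has the doubly robust form of Dudík et al. (2011). The weight $k_t$ resembles that of Dani et al. (2007), but it uses the covariance of the candidate parameters, since that of the true features is unknown.

---

**Algorithm 1** NLinHedge

Let $p_1$ be uniform on $\mathcal C^2$, and let $\lambda=\min\Big\{\tfrac14,\sqrt{\tfrac{dL+\log(1/\delta)}{L^4dT}}\Big\}$.

For $t=1,\dots,T$:

1. Draw $(\theta_t,w_t)\sim p_t$, play $a(t)=a_{w_t}(x(t))$, and observe $y(t)$.
2. For all $(\theta,w)\in\mathcal C^2$, compute
$$F_t(\theta,w)=1+\lambda\hat\mu_t(\theta,w)+\lambda^2\hat\mu_t(\theta,w)^2+34n^4\lambda^2k_t(\theta,\theta).$$
3. Set $p_{t+1}\propto p_tF_t$.

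---

The quadratic update follows Catoni (2012). The last term is a variance bonus of the kind used by Bartlett et al. (2008).

**Theorem 4** *For every environment and $\delta\in(0,1)$, with probability at least $1-\delta$, NLinHedge satisfies*
$$R(T)\le\inf_{w\in\mathcal W}R_w(T)+CL^2\sqrt{dT\big(dL+\log(1/\delta)\big)}.$$

The proof, in Appendix E, rests on three properties of (1). It is almost unbiased when $\theta$ is close to $\theta^\star$. Its $p_t$-average is exactly unbiased for the learner's reward. Its average second moment is $O(dL^4)$.

## 5 Conclusion

With adaptive features, action-specific Gaussian noise of trace at most one changes the minimax relative regret by at most logarithmic factors. We leave open whether this rate is attainable in polynomial time, and whether $\Sigma$ must be known. For features fixed in advance, our upper bound and the first lower bound in Appendix C differ by the factor $\min\{K,d\}^{1/4}$, up to logarithms.

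## A Gaussian Mixtures and Rounding

**Lemma 5** *Let $p$ and $q$ be convolutions of $\varphi$ with nonzero, finite, compactly supported positive measures on $\mathbb R$. If $H$ is a half-line or $\mathbb R$, then*
$$\int_Hp\,\min\Big\{1,\big[(\log\tfrac pq)'\big]^2\Big\}\le Cn^5\int_H\frac{(p-q)^2}{p+q}+Ce^{-n}\int_{\mathbb R}(p+q).$$

*Proof.* Put $m=p+q$ and $f=(p-q)/m$. Then $(\log\frac pq)'=2f'/(1-f^2)$. Separating the cases $|f|>1/2$ and $|f|\le1/2$ shows that the integrand on the left is at most
$$m\min\{1,\,4f^2+8f'^2\}.\tag{2}$$

Let $\nu$ be the sum of the two mixing measures. Let $\chi$, with values in $[-1,1]$, be the density of their difference with respect to $\nu$. For $s\in\mathbb R$, let $\mathbb E_s$ integrate $v$ against the probability measure $\varphi(s-v)\nu(dv)/m(s)$, and write $N=s-v$. Then
$$m(s+h)=m(s)e^{-h^2/2}\,\mathbb E_se^{-hN},\qquad f(s+h)=\frac{\mathbb E_s[\chi e^{-hN}]}{\mathbb E_se^{-hN}}.\tag{3}$$
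Call $s$ *good* if $\mathbb E_se^{N^2/4}\le e^n$. Since $\int m(s)\,\mathbb E_se^{N^2/4}\,ds=\sqrt2\int m$, the other points have $m$-mass at most $\sqrt2e^{-n}\int m$.

Let $s$ be good and $\varrho=1/(5\sqrt n)$. From $\sqrt n|N|\le N^2/4+n$ we get $\mathbb E_se^{\sqrt n|N|}\le e^{2n}$. Jensen's inequality gives $\mathbb E_se^{\varrho|N|}\le e^{2/5}<3/2$. Hence $|\mathbb E_se^{-hN}-1|\le1/2$ for complex $|h|\le\varrho$. By (3), $f(s+h)$ is analytic and bounded by $3$ on this disc. Also $m(s+h)/m(s)\in[1/3,3/2]$ for real $|h|\le\varrho$.

Partition $H$ into intervals of length $\varrho/4$. Suppose that an interval $I$ contains a good point $s$, and let $P$ be the degree-$n$ Taylor polynomial of $f$ at $s$. Cauchy's estimates give $|f-P|\le4^{-n}$ and $|f'-P'|\le Cn4^{-n}/\varrho$ on $I$.

The $L^2$ Markov inequality states that $\int_IP'^2\le Cn^4|I|^{-2}\int_IP^2$. It follows from the Legendre expansion and $\int_{-1}^1\mathrm{Le}_j'^2=j(j+1)$. Therefore
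$$\int_If'^2\le Cn^5\int_If^2+Cn^516^{-n}|I|.$$
Since $m$ varies by a bounded factor on $I$,
$$\int_Imf'^2\le Cn^5\int_Imf^2+Ce^{-n}\int_Im.$$
Integrate (2), using this estimate on intervals that contain a good point and the bound $m$ on the other intervals. Since $mf^2=(p-q)^2/(p+q)$, the lemma follows. ∎

**Lemma 6** *Fix the true features and common noise of one round. Let $w\in\mathcal W$, and let $w'\in\mathcal C$ be nearest to $w$. Let either $x'=x$, or $x_i'=x_i+\gamma g_i$ with independent $g_i\sim\mathcal N(0,I/d)$. Then $\mathbb E\mu_{a_{w'}(x')}\ge\bar\mu_t(w)-10/T$.*

*Proof.* Let $D=\max_i|w'^\top x_i'-w^\top x_i|$ and $s=\|w\|_\Sigma$. Since $\mathbb E\|x_i\|\le3$, we have $\mathbb ED\le4K\gamma$.

Suppose that $s\ge e^{-L}$, and put $h=e^{-3L}$. If $a_{w'}(x')\ne a_w(x)$, then either $D>h$, or $|w^\top(x_i-x_j)|\le2h$ for some $i\ne j$. Each such difference is Gaussian with variance $2s^2$. The probability of disagreement is thus at most $4K\gamma/h+K^2h/s\le5/T$. A disagreement costs at most $2$.

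If $s<e^{-L}$, then $w=\theta^\star$. In this case
$$\max_i\mu_i-\mu_{a_{w'}(x')}\le2\max_i|\xi_i^\top\theta^\star|+2D.$$
The right side has mean at most $2Ks+8K\gamma\le10/T$. ∎

## B Proof of Theorem 1

**Preprocessing.** The learner replaces the features by $X_t=(x_i(t)+\gamma g_i(t))_{i\le K}$, with fresh $g_i(t)\sim\mathcal N(0,I/d)$. Thus $X_{t,i}$ is $u_i(t)$ plus fresh $\mathcal N(0,\Sigma')$ noise, where $\Sigma'=\Sigma+\gamma^2I/d\succ0$ and $\operatorname{tr}\Sigma'\le2$.

The learner also clips $y(t)$ to $[-n,n]$ and rounds it randomly, without bias, to $Y_t\in\{-n,n\}$. We have $(|y(t)|-n)_+\le e^{|\eta(t)|+1-n}$. Hence the mean of $Y_t$, given everything up to $a(t)$, is within $Ce^{-n}$ of $\mu_{a(t)}(t)$.

We consider policies that use only the observations $O_t=(X_t,a(t),Y_t)$. An *instance* is an environment together with a vector $w\in\mathcal C$. The loss of a policy on it is
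$$\mathcal L=\mathbb E\sum_t\big(\mu_{a_w(X_t)}(t)-\mu_{a(t)}(t)\big).$$
By Lemma 6, it suffices to find a policy with $\mathcal L\le CL^4r^{1/4}\sqrt{dT}$ on all instances.

**Minimax duality.** Represent a policy by the functions $\pi_t(O_1,\dots,O_{t-1},X_t,a(t))$, where $\pi_t$ is the product of its first $t$ action probabilities. These functions are characterized by
$$\pi_0=1,\qquad\pi_t\ge0,\qquad\sum_{a(t)}\pi_t=\pi_{t-1}.$$
They form a convex weak\*-compact subset of a product of $L^\infty$ spaces, taken with respect to Lebesgue and counting measures.

The law of the whole interaction up to $a(t)$ has density $K^t\pi_t$ relative to its law under the uniform policy. Under the uniform policy the observations have a density, because $\Sigma'\succ0$. So each instance has loss $\sum_t\int\pi_tf_t$ for some $f_t\in L^1$. This is affine and weak\*-continuous in the policy.

Fan's (1953) minimax theorem permits exchanging minimum and supremum for a function that is affine in two variables ranging over convex sets, provided the minimizing variable ranges over a compact set and the function is continuous in it. It therefore suffices to bound the Bayes loss for each finitely supported prior on instances.

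**Posterior sampling.** Fix such a prior, and write $\theta$ for the now random $\theta^\star$. Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$ and $\mathcal G_t=\sigma(\mathcal F_{t-1},X_t)$. The learner draws $w_t$ from the law of $w$ given $\mathcal F_{t-1}$, using fresh coins, and plays $a(t)=a_{w_t}(X_t)$.

For round $t$ define
$$P_i=\mathbb P(a(t)=i\mid\mathcal G_t),\qquad\phi_i=\mathbb E[u_i\mid\mathcal G_t],\qquad\bar\theta_t=\mathbb E[\theta\mid\mathcal G_t],$$
$$\psi_i=\phi_i-\sum_jP_j\phi_j,\qquad\Gamma_t=\sum_iP_i\psi_i\psi_i^\top.$$
Then $\operatorname{tr}\Gamma_t\le4$ and $\operatorname{rank}\Gamma_t\le r$. As in Krishnamurthy et al. (2018), centering will remove the common noise.

For the analysis, let $G,G_0,G_1,\dots$ be independent $\mathcal N(0,I_d)$ vectors, independent of the interaction. Put $\zeta=\theta+G$. Call $S$ *admissible at round $t$* if it is a function of $\theta$, $w$, $O_1,\dots,O_{t-1}$ and $G_0,G_1,\dots$. Given $\mathcal G_t$, the action $a(t)$ is then independent of $(S,\zeta,\theta,z(t),\varepsilon(t))$. Define
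$$\theta_S=\mathbb E[\theta\mid S,\mathcal G_t],\qquad b_i(S)=\mathbb E[\theta^\top(u_i-\phi_i)\mid S,\mathcal G_t],\qquad J_t(S)=I(S,\zeta;O_t\mid\mathcal F_{t-1}).$$
Conditional mutual information is always averaged over the conditioning. The next two lemmas are proved in Sections B.1 and B.2.

**Lemma 7** *Let $S$ be admissible at round $t$. Suppose that $A=a(t)$, or that $S$ determines $w$ and $A=a_w(X_t)$. Then*
$$\mathbb E\,b_A(S)^2\le CL^6J_t(S)+C/T.$$

**Lemma 8** *If $S$ is admissible at round $t$, then*
$$\mathbb E\|\theta_S-\bar\theta_t\|_{\Gamma_t}^2\le CL^6J_t(S)+C/T.$$

We also use a standard bound for Gaussian channels. Suppose that a matrix $M$ and a vector $m$ are $\mathcal H$-measurable, and that $G'$ is standard normal and independent of $(\theta,\mathcal H)$. Comparison with the reference law $\mathcal N(Mm,I)$ gives
$$I(\theta;M\theta+G'\mid\mathcal H)\le\tfrac12\mathbb E\|M(\theta-m)\|^2.\tag{4}$$

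**A fine description of the parameter.** Let $\theta^\circ\in\mathcal C$ be nearest to $\theta$, and put $S^\circ=(\theta^\circ,w)$. The chain rule, data processing and (4) give
$$\sum_tJ_t(S^\circ)=I(S^\circ,\zeta;O_1,\dots,O_T)\le2\log|\mathcal C|+I(\theta;\zeta)\le CdL.\tag{5}$$
Since $\|\theta-\theta_{S^\circ}\|\le2\gamma$, Lemma 8 yields
$$\sum_t\mathbb E\|\theta-\bar\theta_t\|_{\Gamma_t}^2\le CdL^7.\tag{6}$$

**A blurred description of the parameter.** For $\beta\ge1$, define
$$s_0=2\theta+\beta G_0,\qquad s_t=\Gamma_t^{1/2}\theta+\beta G_t,\qquad S_t=(s_0,\dots,s_{t-1}).$$
Then $S_t$ is admissible at round $t$. Let $\Psi_t=I(\theta;S_t,\zeta\mid\mathcal F_{t-1})$. By (4), $\Psi_1\le3$.

Given $(\theta,\mathcal F_{t-1})$, the pair $(S_t,\zeta)$ is independent of $O_t$. Expanding $I(\theta,O_t;S_t,\zeta\mid\mathcal F_{t-1})$ in two ways gives
$$\Psi_t=J_t(S_t)+I(\theta;S_t,\zeta\mid\mathcal F_t).$$
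By (4),
$$\Psi_{t+1}=\Psi_t-J_t(S_t)+I(\theta;s_t\mid S_t,\zeta,\mathcal F_t)\le\Psi_t-J_t(S_t)+\frac{\mathbb E\|\theta-\bar\theta_t\|_{\Gamma_t}^2}{2\beta^2}.$$
Summing and using (6) gives $\sum_tJ_t(S_t)\le3+CdL^7/\beta^2$. Lemma 8 now yields
$$\sum_t\mathbb E\|\theta_{S_t}-\bar\theta_t\|_{\Gamma_t}^2\le CL^6+CdL^{13}/\beta^2.\tag{7}$$

**Accuracy of the blurred description.** Let $V_t=4I+\sum_{1\le j<t}\Gamma_j$. Define the $\mathcal G_t$-measurable seminorm
$$|v|_t=\max_i\frac{|v^\top\psi_i|}{\|\psi_i\|_{V_t^{-1}}},$$
with $0/0=0$. The vector $V_t^{-1}\big(2s_0+\sum_{1\le j<t}\Gamma_j^{1/2}s_j\big)$ is $(S_t,\mathcal G_t)$-measurable. It equals $\theta+e_t$, where $e_t\sim\mathcal N(0,\beta^2V_t^{-1})$ given $\mathcal G_t$. Hence
$$\theta-\theta_{S_t}=\mathbb E[e_t\mid S_t,\mathcal G_t]-e_t.$$
Jensen's inequality and the Gaussian maximal inequality give
$$\mathbb E|\theta-\theta_{S_t}|_t^2\le4\,\mathbb E|e_t|_t^2\le C\beta^2L.\tag{8}$$

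The eigenvalues of $V_t^{-1/2}\Gamma_tV_t^{-1/2}$ lie in $[0,1]$, where $x\le2\log(1+x)$. So the usual potential argument (Abbasi-Yadkori et al., 2011) gives
$$\sum_t\operatorname{tr}(V_t^{-1}\Gamma_t)\le2\log\frac{\det V_{T+1}}{\det V_1}\le2dL.\tag{9}$$

**Regret analysis.** Write $A^\star=a_w(X_t)$. The common noise cancels in $\mu_{A^\star}-\mu_{a(t)}=\theta^\top(u_{A^\star}-u_{a(t)})$. Therefore
$$\mathbb E[\mu_{A^\star}-\mu_{a(t)}]=\mathbb E\,b_{A^\star}(S^\circ)-\mathbb E\,b_{a(t)}(S^\circ)+\mathbb E\,\theta^\top\psi_{A^\star}.\tag{10}$$
By Lemma 7, (5) and Cauchy–Schwarz, the first two terms contribute at most $C\sqrt{dTL^7}$ in total.

Given $\mathcal G_t$, the laws of $A^\star$ and $a(t)$ are the images under $v\mapsto a_v(X_t)$ of the laws of $w$ given $\mathcal G_t$ and given $\mathcal F_{t-1}$, respectively. By Pinsker's inequality, their expected total variation distance is at most $\sqrt{J_t(S^\circ)}$. Maximal coupling gives an index $A'$ whose law given $\mathcal G_t$ is $P$, with $\mathbb P(A'\ne A^\star)\le\sqrt{J_t(S^\circ)}$. By (5), replacing $A^\star$ with $A'$ in the last term of (10) costs at most $C\sqrt{dTL}$ in total.

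Given $\mathcal G_t$, the vector $\psi_{A'}$ has mean zero and covariance $\Gamma_t$. It lies almost surely in the range of $\Gamma_t$, and $\mathbb E\|\psi_{A'}\|_{\Gamma_t^+}^2\le r$, where $\Gamma_t^+$ is the pseudoinverse. Thus
$$\begin{aligned}\mathbb E\,\theta^\top\psi_{A'}&=\mathbb E(\theta-\theta_{S_t})^\top\psi_{A'}+\mathbb E(\theta_{S_t}-\bar\theta_t)^\top\psi_{A'}\\&\le\sqrt{\mathbb E|\theta-\theta_{S_t}|_t^2\;\mathbb E\operatorname{tr}(V_t^{-1}\Gamma_t)}+\sqrt{r\,\mathbb E\|\theta_{S_t}-\bar\theta_t\|_{\Gamma_t}^2}.\end{aligned}$$
Sum over $t$ and apply (7)–(9). The Bayes loss is at most
$$C\sqrt{dTL^7}+C\beta L\sqrt{dT}+C\sqrt{rT\big(L^6+dL^{13}/\beta^2\big)}.$$
With $\beta=r^{1/4}L^3$, this is at most $CL^4r^{1/4}\sqrt{dT}$. ∎

### B.1 Proof of Lemma 7

Let
$$B_i=\mathbb E[\zeta^\top(u_i-\phi_i)\mid S,\zeta,\mathcal G_t].$$
The vector $G$ is centered and independent of $(S,\theta,u,\mathcal G_t)$, so $b_i(S)=\mathbb E[B_i\mid S,\mathcal G_t]$. In both cases of the lemma, the law of $A$ given $(S,\zeta,\mathcal G_t)$ is $(S,\mathcal G_t)$-measurable. Jensen's inequality gives $\mathbb Eb_A(S)^2\le\mathbb EB_A^2$.

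Since $\|u_i-\phi_i\|\le4$, the variable $\zeta^\top(u_i-\phi_i)$ has sub-Gaussian norm at most $C$. So does its conditional expectation $B_i$. The same holds for $\|\zeta\|_{\Sigma'}$, because $\operatorname{tr}\Sigma'\le2$. Hence, for $M=C\sqrt L$ with $C$ large, the event
$$\mathcal E=\{\|\zeta\|_{\Sigma'}\le M,\ \max_i|B_i|\le M\}$$
has probability at least $1-e^{-4L}$. By Cauchy–Schwarz, $\mathbb E[B_A^2\mathbf 1_{\mathcal E^c}]\le CKe^{-2L}\le C/T$.

Let $p$ be the density of $X_t$ given $(S,\zeta,\mathcal F_{t-1})$, and let $q$ be its density given $\mathcal F_{t-1}$. Both are location mixtures of $\mathcal N(0,I_K\otimes\Sigma')$ with bounded means. Differentiating under the integral gives Tweedie's formula
$$\mathbb E[u_i\mid S,\zeta,\mathcal G_t]=X_{t,i}+\Sigma'\nabla_i\log p(X_t),$$
and the analogous formula for $\phi_i$ with $q$. Hence
$$B_i=\|\zeta\|_{\Sigma'}\,\partial_i\log(p/q)(X_t),$$
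where $\partial_i$ differentiates in the $i$-th feature vector along $e=\Sigma'\zeta/\|\zeta\|_{\Sigma'}$. On $\mathcal E$ we therefore have
$$B_i^2\le M^2\min\{1,(\partial_i\log(p/q))^2\}.$$

Consider a line obtained by moving only the $i$-th feature vector along $e$. Since $e^\top\Sigma'^{-1}e=1$, the restrictions of $p$ and $q$ to this line have the form required in Lemma 5. For any fixed $v$, the set $\{X:a_v(X)=i\}$ meets the line in a half-line, the whole line, or the empty set.

Apply Lemma 5 on each such line, integrate over parallel lines, and sum over $i$. The sets $\{a_v=i\}$ partition the space, so
$$\sum_i\int_{\{a_v=i\}}p\min\{1,(\partial_i\log(p/q))^2\}\le Cn^5\int\frac{(p-q)^2}{p+q}+CKe^{-n}.$$
The integral on the right is at most $2\int(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\|q)$.

Take $v=w_t$ in the first case of the lemma and $v=w$ in the second. In either case, $X_t$ has density $p$ given $(S,\zeta,\mathcal F_{t-1},v)$. Moreover,
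$$\mathbb E\,\mathrm{KL}(p\|q)=I(S,\zeta;X_t\mid\mathcal F_{t-1})\le J_t(S).$$
It follows that
$$\mathbb E[B_A^2\mathbf 1_{\mathcal E}]\le CM^2\big(n^5J_t(S)+Ke^{-n}\big)\le CL^6J_t(S)+C/T.\qquad∎$$

### B.2 Proof of Lemma 8

Let $m_i(S)=\mathbb E[\mu_i\mid S,\mathcal G_t]$. Write $m_i$ and $b_i$ for the values of $m_i(S)$ and $b_i(S)$ when $S$ is constant. By definition,
$$m_i(S)=\theta_S^\top\phi_i+b_i(S)-\mathbb E[\theta^\top\varepsilon\mid S,\mathcal G_t].$$
Thus $(\theta_S-\bar\theta_t)^\top\phi_i$ differs from $m_i(S)-m_i-b_i(S)+b_i$ by a quantity that does not depend on $i$. Taking the variance over $i\sim P$ gives
$$\|\theta_S-\bar\theta_t\|_{\Gamma_t}^2\le3\sum_iP_i\big[(m_i(S)-m_i)^2+b_i(S)^2+b_i^2\big].$$
Lemma 7 bounds the expectation of the second term. It also bounds that of the third, by Jensen's inequality and $b_i=\mathbb E[b_i(S)\mid\mathcal G_t]$.

The means of $Y_t$ given $(S,\mathcal G_t,a(t))$ and given $(\mathcal G_t,a(t))$ are within $Ce^{-n}$ of $m_{a(t)}(S)$ and $m_{a(t)}$, respectively. Since $|Y_t|=n$, Pinsker's inequality gives
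$$\mathbb E\big(m_{a(t)}(S)-m_{a(t)}\big)^2\le Cn^2I(S;Y_t\mid\mathcal G_t,a(t))+Ce^{-2n}\le CL^2J_t(S)+C/T.\qquad∎$$

## C Proof of Theorem 2

We take $\varepsilon(t)=0$ and standard Gaussian reward noise, and we write $\theta$ for $\theta^\star$. We reveal the true features to the learner, which can only help it.

**A bound for all $K$ and $d$.** Let $\theta$ be uniform on $\{\pm\sigma\}^d$ with $\sigma=\frac18\sqrt{d/T}$. Then $\|\theta\|\le1$. Cycle through the coordinates. In a round with coordinate $j$, give $\lceil K/2\rceil$ actions the feature $e_j$ and the others $-e_j$.

At most $T/d$ earlier rewards involve $\theta_j$. By Pinsker's inequality, the learner's mean reward in this round is at most $\sigma\cdot\sigma\sqrt{T/d}=\sigma/8$.

The reward of hypothesis $\theta$ is distributed as $\theta_j\operatorname{sign}(2\theta_j+sZ)$. Here $s=\|\theta\|_\Sigma$, and $Z$ is independent of $\theta$ and is the difference between the maxima of $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$ independent standard normals. Each maximum has variance at most $1$, and $0\le\mathbb EZ\le1/\sqrt\pi$. So $\mathbb EZ^2\le3$. Also $\mathbb Es^2=\sigma^2\operatorname{tr}\Sigma\le\sigma^2$.

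Averaging over $\theta$ and $-\theta$, and using Markov's inequality, the mean reward of the hypothesis is $\sigma\,\mathbb P(|sZ|<2\sigma)\ge\sigma/4$. The expected relative regret is therefore at least $\sigma T/8=\sqrt{dT}/64$.

This proves the theorem when $r<C_1\log^2K$, for any absolute constant $C_1$. From now on assume $r\ge C_1\log^2K$ with $C_1$ large. In particular, $d$ and $K$ are large.

**The adaptive construction.** We follow Jin (2026). For a small absolute constant $\alpha\le1/2$, put
$$D=\lfloor d/2\rfloor-1,\qquad k=\min\{K,D\}\ge r/3,\qquad\rho^2=\frac{\sqrt k}D\le\frac12,\qquad\sigma=\alpha\sqrt{d/T}.$$
Draw $\theta\sim\mathcal N(0,\sigma^2I)$. We restore the norm constraint at the end. Split the rounds into $B=\lfloor d/(16\sqrt k)\rfloor$ blocks, each of length at most $m=64\sqrt k\,T/d$.

Suppose that, at the start of a block, the posterior of $\theta$ is $\mathcal N(h,S)$ with
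$$S^{-1}\succeq\sigma^{-2}I,\qquad\operatorname{tr}(S^{-1}-\sigma^{-2}I)\le\frac d{2\sigma^2}.\tag{11}$$
This posterior also conditions on the variables $G,J$ of earlier blocks, defined next. By (11), at least $d/2$ eigenvalues of $S$ are at least $\sigma^2/2$. Intersecting the span of their eigenvectors with $h^\perp$, we find $U\in\mathbb R^{d\times D}$ with
$$U^\top h=0,\qquad U^\top SU=\tfrac{\sigma^2}2I,\qquad\|U\|\le1.$$
Then $\omega=\sqrt2\,U^\top\theta/\sigma$ is conditionally standard normal.

Draw $J$ uniformly from $\{1,\dots,k\}$. Form a $D\times k$ matrix $G$ whose $J$-th column is $\rho\omega+\sqrt{1-\rho^2}\,g$. The vector $g$ and the other columns are fresh standard normals. Throughout the block use the features
$$z_i=UG_i/\|G\|\quad(i\le k),$$
and let the remaining actions be copies of action $1$.

Conditioning on $(G,J)$ and the rewards keeps the posterior Gaussian. The column $G_J$ adds $\frac{2\rho^2}{\sigma^2(1-\rho^2)}UU^\top$ to the precision matrix, which has trace at most $4\sqrt k/\sigma^2$. Each reward adds trace at most $1$. The total is at most $4B\sqrt k/\sigma^2+T\le d/(2\sigma^2)$, so (11) holds for all blocks.

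**Regret within a block.** Given the earlier blocks, $G$ has independent standard normal entries and is independent of $J$. Moreover, $\omega=\rho G_J+\sqrt{1-\rho^2}\,\omega'$, where $\omega'$ is standard normal and independent of $(G,J)$. Hence $\mu_i=A_{iJ}+\nu_i$, where
$$A=\frac{\sigma\rho\,G^\top G}{\sqrt2\,\|G\|},\qquad\nu_i=\frac{\sigma\sqrt{1-\rho^2}\,G_i^\top\omega'}{\sqrt2\,\|G\|}.$$
Every row of $A$ has norm at most $\Delta=\sigma\rho\|G\|$. The standard bound $\mathbb E\|G\|^2\le CD$ gives $\mathbb E\Delta^2\le C\sigma^2\sqrt k$. Also $\mathbb E\max_i\nu_i\le\sigma\sqrt{\log k}$, and by Cauchy–Schwarz,
$$\mathbb E\mu_J=\frac{\sigma\rho}{\sqrt2}\,\mathbb E\frac{\|G_1\|^2}{\|G\|}\ge\frac{\sigma\rho}{\sqrt2}\,\frac{(\mathbb E\|G_1\|)^2}{\mathbb E\|G\|}\ge c\sigma k^{1/4}.$$

Now condition also on $G$ and $\omega'$. Let $\mathbb P_j$ be the law of the block when $J=j$, and let $\mathbb P_0$ be its law when the mean rewards are $\nu_i$. The row bound gives
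$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{m\Delta^2}{2k},\qquad\frac1k\sum_j\mathbb E_0A_{a(t)j}\le\frac\Delta{\sqrt k}.$$
By Pinsker's inequality,
$$\frac1k\sum_j\mathbb E_jA_{a(t)j}\le\frac\Delta{\sqrt k}+\Delta^2\sqrt{\frac mk}.$$
The right side has mean at most $C\sigma+C\alpha\sigma k^{1/4}$. For $\alpha$ small enough, we conclude that
$$\mathbb ER(T)\ge\sigma T\big(ck^{1/4}-C\sqrt{\log K}\big).$$

**The benchmark and the norm constraint.** If $i^\star$ is optimal and $i=a_\theta(x)$, then $\mu_{i^\star}-\mu_i\le\theta^\top\xi_i-\theta^\top\xi_{i^\star}$. Therefore
$$\mathbb ER_\theta(T)\le T\sqrt{2\log K}\;\mathbb E\|\theta\|_\Sigma\le\sigma T\sqrt{2\log K}.$$

We always have $R(T)-R_\theta(T)\le2T\|\theta\|$. Since $2\sigma\sqrt d\le1$, the inequalities of Cauchy–Schwarz and Chebyshev give
$$\mathbb E\big[\|\theta\|\mathbf 1\{\|\theta\|>1\}\big]\le\sigma\sqrt d\;\mathbb P(\chi_d^2>4d)^{1/2}\le\sigma.$$
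Combining these bounds,
$$\mathbb E\big[(R(T)-R_\theta(T))\mathbf 1\{\|\theta\|\le1\}\big]\ge\sigma T\big(ck^{1/4}-C\sqrt{\log K}\big).$$
For $C_1$ large, this is at least $cr^{1/4}\sqrt{dT}$. Some $\theta$ in the unit ball therefore attains the bound. ∎

## D Proof of Proposition 3

We use the classical binary search construction for thresholds (Littlestone, 1988). Let $\sigma_1,\dots,\sigma_T$ be independent fair signs. Put $c_t=\sum_{j<t}\sigma_j2^{-j}$ and $\vartheta=c_{T+1}$. Then $\vartheta-c_t$ has sign $\sigma_t$ and absolute value less than $2^{1-t}$. Take $\varepsilon(t)=0$, rewards in $\{\pm1\}$, and
$$\theta^\star=\tfrac12(1,1,\vartheta),\qquad z_1(t)=\tfrac14(\sigma_t,-c_t,1),\qquad z_2(t)=\tfrac14(-\sigma_t,0,0).$$
The gap $\mu_1-\mu_2=(2\sigma_t+\vartheta-c_t)/8$ has sign $\sigma_t$ and absolute value greater than $1/4$. The noise changes the score difference by at most $1/4$. Hence $R_{\theta^\star}(T)=0$.

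Compare this with the process in which the mean rewards are replaced by $\sigma_t/8$ and $-\sigma_t/8$. The two processes can be coupled to agree with probability at least $1-\sum_t2^{1-t}/16\ge7/8$. In the modified process, the history before round $t$ is independent of $\sigma_t$.

Given all signs and the past, with probability $1/4$ the noise cancels the first coordinate of both feature vectors. On this event the current features do not involve $\sigma_t$. The learner then errs with conditional probability at least $1/2-1/8$. Its expected regret per round is at least $\frac14\cdot\frac38\cdot\frac14=\frac3{128}$. Some choice of signs attains the resulting total. ∎

## E Proof of Theorem 4

If $\lambda=1/4$, the claim follows from $R(T)\le2T$, so assume $\lambda<1/4$. Let $\mathbb E_t$ condition on all earlier rounds and on $z(t),\varepsilon(t)$. Put $\bar v_t(w)=\mathbb E_t\hat v_t(w)$.

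**Lemma 9** *For every $w$, we have $\|\bar v_t(w)-\mathbb E_tu_{a_w(x(t))}\|\le C/T$.*

**Mean of the estimator.** The kernel $k_t$ is symmetric and reproduces affine functions:
$$\sum_{\theta,w}p_t(\theta,w)k_t(\theta,\theta')f(\theta)=f(\theta')\quad\text{for every affine }f.\tag{12}$$
In particular, $\mathbb E_tk_t(\theta,\theta_t)=1$ and $\mathbb E_tk_t(\theta,\theta_t)^2=k_t(\theta,\theta)\ge1$. Also $\sum_{\theta,w}p_t(\theta,w)k_t(\theta,\theta)=d+1$.

Since $(\theta_t,w_t)$ is independent of the current feature noise,
$$\mathbb E_t\hat\mu_t(\theta,w)=\theta^\top\bar v_t(w)+\mathbb E_t\big[k_t(\theta,\theta_t)\big(\bar\mu_t(w_t)-\theta^\top\bar v_t(w_t)\big)\big].\tag{13}$$
Average (13) over $p_t$ and apply (12). The terms containing $\bar v_t$ cancel, leaving
$$\sum_{\theta,w}p_t(\theta,w)\,\mathbb E_t\hat\mu_t(\theta,w)=\mathbb E_t\mu_{a(t)}.\tag{14}$$

Let $\theta^\circ\in\mathcal C$ be nearest to $\theta^\star$, and put $\ell_t=k_t(\theta^\circ,\theta^\circ)$. By Lemma 9, for all $w$ the number $\bar v_t(w)^\top\theta^\circ$ is within $\delta_0=C/T$ of $\bar\mu_t(w)+\varepsilon(t)^\top\theta^\star$. The common term cancels in (13), so
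$$|\mathbb E_t\hat\mu_t(\theta^\circ,w)-\bar\mu_t(w)|\le2\delta_0\sqrt{\ell_t}.\tag{15}$$

**Second moment.** Since $\|\Sigma w\|\le\|w\|_\Sigma$, we have $\|\hat v_t(w)\|\le2+n^2+\max_i\|\xi_i\|$. Therefore
$$|\hat\mu_t(\theta,w)|\le\big(1+|k_t(\theta,\theta_t)|\big)\big(3+n^2+\max_i\|\xi_i\|+|\eta(t)|\big).$$
From $\operatorname{tr}\Sigma\le1$ we get $\mathbb Ee^{\|\xi_i\|^2/4}\le\sqrt2$, and hence $\mathbb E\max_i\|\xi_i\|^2\le4\log(\sqrt2K)\le n$. Given $(\theta_t,w_t)$, the second factor has $L^2$ norm at most $4+n^2+\sqrt n\le2n^2$. Thus
$$\mathbb E_t\hat\mu_t(\theta,w)^2\le16n^4k_t(\theta,\theta).\tag{16}$$

**Growth of the weights.** Let $\bar F_t=\sum p_tF_t$. By (14) and (16),
$$\mathbb E_t\bar F_t\le\exp\big(\lambda\,\mathbb E_t\mu_{a(t)}+50n^4\lambda^2(d+1)\big).\tag{17}$$

Fix $w\in\mathcal C$. Put $s=\lambda\hat\mu_t(\theta^\circ,w)$, $Q=1+s+s^2$ and $v=17n^4\lambda^2\ell_t$, so that $F_t(\theta^\circ,w)=Q+2v$. Let $A=1-\lambda\bar\mu_t(w)+\delta_0^2\ge3/4$.

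We have $1/Q\le1-s+s^2$ and $2\lambda\delta_0\sqrt{\ell_t}\le\lambda^2\ell_t+\delta_0^2$. So (15) and (16) give $\mathbb E_t[1/Q]\le A+v$. Since $(Q+2v)(1/Q+2v)\ge(1+2v)^2$,
$$\mathbb E_t\frac1{F_t(\theta^\circ,w)}\le\frac{A+3v}{1+4v}\le A\le\exp\big(-\lambda\bar\mu_t(w)+\delta_0^2\big).\tag{18}$$

**Regret analysis.** Apply Markov's inequality to the product supermartingales given by (17) and (18), and take a union bound over $w\in\mathcal C$. With probability at least $1-2\delta/3$, for all $w\in\mathcal C$,
$$\sum_t\log\bar F_t\le\lambda\sum_t\mathbb E_t\mu_{a(t)}+50n^4\lambda^2(d+1)T+\log\frac3\delta,$$
$$\sum_t\log F_t(\theta^\circ,w)\ge\lambda\sum_t\bar\mu_t(w)-T\delta_0^2-\log\frac{3|\mathcal C|}\delta.$$
The update rule gives $\prod_t\bar F_t\ge|\mathcal C|^{-2}\prod_tF_t(\theta^\circ,w)$. Azuma's inequality gives $\sum_t(\mathbb E_t\mu_{a(t)}-\mu_{a(t)})\le C\sqrt{T\log(3/\delta)}$ with probability at least $1-\delta/3$. On these events, for all $w\in\mathcal C$,
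$$R(T)-R_w(T)\le\frac{C(dL+\log(1/\delta))}\lambda+CL^4\lambda dT+C\sqrt{T\log(3/\delta)}.$$
Lemma 6 extends this to all $w\in\mathcal W$ at an additional cost of $10$. Substituting the value of $\lambda$ completes the proof. ∎

### E.1 Proof of Lemma 9

Let $s=\|w\|_\Sigma$. If $s=0$, then $a_w(x)$ does not depend on the Gaussian noise, and the estimator is unbiased.

Otherwise put $g_i=w^\top\xi_i/s$ and write $\xi_i=g_i\Sigma w/s+\xi_i^\perp$. The vectors $\xi_i^\perp$ are centered and independent of $g_1,\dots,g_K$, which determine $a_w(x)$. Hence
$$\mathbb E_t\xi_{a_w(x)}=\frac{\Sigma w}s\,\mathbb E_tg_{a_w(x)}.$$

Let $c_i=(\max_{j\ne i}w^\top x_j-w^\top u_i)/s$, which is independent of $g_i$. Almost surely, action $i$ is selected exactly when $g_i>c_i$, and then $\mathrm{gap}_w(x)/s=g_i-c_i$. Therefore
$$\mathbb E_tg_{a_w(x)}=\sum_i\mathbb E_t\varphi(c_i),\qquad\mathbb E_t\Lambda\Big(\frac{\mathrm{gap}_w(x)}s\Big)=\sum_i\mathbb E_t\int_0^1\Lambda(h)\varphi(c_i+h)\,dh.$$

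For real $c_i$, the function $h\mapsto\varphi(c_i+h)$ is entire and bounded by $e^{9/2}$ on $|h|\le3$. Its Taylor polynomial of degree $n-1$ is exact at $0$ and has error at most $C3^{-n}$ on $[0,1]$. By the reproducing property of $\Lambda$, the two expectations differ by at most $CKn^23^{-n}\le C/T$. Since $\|\Sigma w\|/s\le1$, the lemma follows. ∎
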